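\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fb}{\rho^{\sharp}}

\title{Stochastic Methods Generalize Far Better Than Full-Batch Ones\\ (Outside Euclidean Space)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Euclidean stochastic convex optimization, SGD reaches excess risk $\eps$ in $O(1/\eps^2)$ steps, whereas full-batch methods need $\Theta(1/\eps^4)$. We determine how large this gap can be in other geometries. In $\ell_p$ with $p\ge2$, where stochastic mirror descent takes $1/\eps^p$ steps, we prove that every full-batch algorithm needs order of $1/\eps^{p^2}$ queries, and that this many suffice. This is a case of a general law. Among geometries in which online learning has average regret $O(\rho(T))$, the worst-case excess risk of the best full-batch algorithm with $T$ queries and $n$ examples is
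$\Theta\big(\min_K\{\rho(K)+K\rho(KT)\}+\rho(n)\big)$,
with universal constants. In particular, the gap can be exponential, and at a prescribed accuracy it can be unbounded. The lower bounds hold for all randomized algorithms and all sample sizes, in dimension polynomial in $n$ and $T$.
\end{abstract}

\section{Introduction}

In Stochastic Convex Optimization (SCO), a learner receives $n$ independent convex losses and looks for a point whose expected loss is nearly minimal. A first-order learner can use its sample in two basic ways. A \emph{stochastic} method, such as SGD, spends one fresh example on each gradient. A \emph{full-batch} method, such as gradient descent (GD), differentiates the average loss over the whole sample at every step.

Amir, Koren and Livni~\cite{AKL} discovered that the second way is slower to generalize. On Lipschitz losses over the Euclidean ball, SGD attains excess risk $\eps$ in $O(1/\eps^2)$ steps, while GD needs $\Omega(1/\eps^4)$, with or without $\ell_2$ regularization. Amir, Carmon, Koren and Livni~\cite{ACKL} extended the bound to all full-batch algorithms, in dimension exponential in $n$. Later work reduced the dimension needed for GD~\cite{SSK,Livni} and treated long training horizons~\cite{BuL}. The exponent $4$ itself cannot be raised, because GD with a small step size attains it~\cite{BFGT}.

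All of these results are Euclidean, and they leave open whether the price of full-batch access is always quadratic. Consider $\ell_p$ with $p\ge 2$, where stochastic methods need $1/\eps^p$ steps. The exponents $p+2$, $2p$ and $p^2$ all equal $4$ at $p=2$, and they describe very different prices. To our knowledge, no lower bound beyond $\max\{1/\eps^4,1/\eps^p\}$ was available.

\paragraph{Our contributions.}
We show that the exponent is $p^2$. For every $p\ge2$, the optimal dimension-free excess risk of a full-batch algorithm with $T$ queries is $\Theta(T^{-1/p^2}+n^{-1/p})$. The separation of~\cite{AKL} can therefore be raised to any polynomial degree.

We then find the largest possible separation over all geometries. If online learning has average regret $O(\rho(k))$ after $k$ rounds, some full-batch method has excess risk of order
\[
\min_{K\ge 1}\big\{\rho(K)+K\rho(KT)\big\}+\rho(n).
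\]
For every such rate $\rho$ we exhibit a geometry in which no full-batch method does better. For example, there is a norm on the cube for which a stochastic method needs $\exp(O(1/\eps))$ steps and full-batch methods need $\exp(\exp(\Omega(1/\eps)))$.

\paragraph{Our techniques.}
The main contribution is the lower bound. In~\cite{AKL,ACKL}, the gradients contain spurious directions that build up in the iterate and hurt the test loss. A random rotation prevents the algorithm from filtering them out. Rotations are not isometries of $\ell_p$, and an algorithm can simply erase spurious coordinates that it recognizes.

We make the algorithm fail through what it \emph{omits}. The solution is a random sign vector, and the sample selects a small set of coordinates, which we call its \emph{hole}. The oracle discloses the signs outside the hole at once, and the signs inside it very slowly. A hole of density $\delta$ has normalized $\ell_p$ norm $\delta^{1/p}$. For large $p$, a tiny hole thus has a large effect on the test loss, and a tiny hole can be concealed for a long time. The same scaling governs the H\"older exponent of the Mazur map~\cite{BeL}.

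Several ingredients are borrowed. Penalties that vanish on the training set come from~\cite{SSSS,Feldman}. A small linear term that records the sample in the iterate was introduced in~\cite{AKL} and developed in~\cite{SSK,Livni}. We control the pace of disclosure by a Nemirovski function with offsets~\cite{NY,BFGT,ACKL}, and we treat randomized algorithms by comparison with an idealized run, in the spirit of~\cite{WS,ACKL}.

The upper bound follows the familiar plan of regularizing and then optimizing to high accuracy~\cite{BE,SSSS,AK}. For $\ell_p$, Vary, Mart\'inez-Rubio and Rebeschini~\cite{VMR} showed that accuracy $\eps^{p+1}$ on a suitably regularized objective is enough to generalize. For general geometries we build the regularizer from a martingale bound, as in~\cite{Pisier,ST,SST}. We do so one scale at a time, which accommodates arbitrary rates and loses no logarithmic factors.

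\section{Problem Setup and Background}\label{sec:setup}

Inner products and $\ell_p$ norms on $\R^d$ are normalized throughout:
\[
\ip{u}{w}=\frac1d\sum_{i=1}^d u(i)w(i),\qquad \|w\|_p=\Big(\frac1d\sum_{i=1}^d|w(i)|^p\Big)^{1/p}.
\]
For Lipschitz losses on an $\ell_p$ ball, this is only a rescaling of the variable.

A \emph{geometry} is a norm $\|\cdot\|$ on $\R^d$, with dual norm $\|\cdot\|_*$, together with a compact, convex, centrally symmetric subset $\W$ of its unit ball. The \emph{$\ell_p$ geometry} is $\|\cdot\|_p$ with its whole unit ball. A \emph{problem} consists of a distribution $D$ over a set $\Z$ and a loss $f:\R^d\times\Z\to\R$, where each $f(\cdot\,;z)$ is convex and $1$-Lipschitz in $\|\cdot\|$. For a sample $S=(z_1,\dots,z_n)\sim D^n$, the population and empirical risks are
\[
F(w)=\E_{z\sim D}[f(w;z)],\qquad F_S(w)=\frac1n\sum_{i=1}^n f(w;z_i).
\]
The \emph{excess risk} of $w$ is $F(w)-\min_\W F$.

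\paragraph{Stochastic methods.}
Let $\xi_1,\xi_2,\dots$ be independent uniform signs. The sequential Rademacher complexity of a geometry is
\[
R_k=\sup_{g_1,\dots,g_k}\ \E\Big[\max_{w\in\W}\frac1k\sum_{t=1}^k\xi_t\ip{g_t}{w}\Big],
\]
where $g_t$ is a function of $\xi_1,\dots,\xi_{t-1}$ with $\|g_t\|_*\le1$. The minimax average regret of $k$ rounds of online convex optimization lies between $R_k$ and $2R_k$ (\cite{RST,ST}; see also~\cite{SST}).

A \emph{rate} is a positive nonincreasing sequence $\rho$ such that $\rho(1)=1$ and $\sqrt k\,\rho(k)$ is nondecreasing. A geometry \emph{has rate $\rho$} if $R_k\le 2\rho(k)$ for all $k$. In such a geometry, online-to-batch conversion~\cite{CCG} gives a stochastic method that uses $T$ examples, evaluates one subgradient on each, and returns $w$ with
\begin{equation}\label{eq:stoch}
\E[F(w)]-\min_\W F=O(\rho(T)).
\end{equation}
Run on full-batch gradients, the same method minimizes $F_S$ to accuracy $O(\rho(T))$. Any additional cost of full-batch access is thus a cost of generalization.

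\paragraph{Full-batch methods.}
Following~\cite{ACKL}, a \emph{full-batch algorithm} accesses the problem only through $T$ adaptive queries to $F_S$ at points of $\W$, and then outputs $w_S\in\W$. It knows the geometry, may be randomized, and has unlimited computation.

Our upper bound needs only an arbitrary subgradient of $F_S$ at each query. Our lower bound allows any \emph{local} oracle, meaning that the answer at $w$ is determined by $F_S$ on an arbitrarily small neighborhood of $w$. This covers the value, the entire subdifferential and higher derivatives. It also covers the average of per-example subgradients when each example returns its lexicographically smallest one, since that average is the lexicographically smallest element of $\partial F_S(w)$.

\section{Main Results}\label{sec:results}

Throughout, $d_0(n,T)=C_0\,n^5T^6\log(2nT)$, where $C_0$ is a sufficiently large universal constant.

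\subsection{The $\ell_p$ Geometry}

\begin{theorem}\label{thm:lp}
Let $2\le p<\infty$ and $n,T\ge1$. If $d\ge d_0(n,T)$, then for every full-batch algorithm with $T$ queries there is a problem in the $\ell_p$ geometry on which
\[
\E[F(w_S)]-\min_\W F\ \ge\ \frac1{150}\Big(T^{-1/p^2}+n^{-1/p}\Big).
\]
Conversely, in every dimension some full-batch algorithm guarantees expected excess risk $O(T^{-1/p^2}+n^{-1/p})$, with a constant independent of $p$.
\end{theorem}

A dimension-free guarantee of $\eps$ therefore takes $(150\eps)^{-p^2}$ full-batch queries, however large the sample is, compared with $(O(1)/\eps)^p$ stochastic steps. The case $p=2$ recovers the rate of~\cite{AKL,ACKL}. We derive the theorem from the two general results below, in Appendix~\ref{app:cor}.

\subsection{General Geometries}

Given a rate $\rho$, define its \emph{full-batch rate}
\begin{equation}\label{eq:fb}
\fb(T)=\min_{K\in\{1,2,\dots\}}\max\big\{\rho(K),\,K\rho(KT)\big\}.
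\end{equation}
The second term is nondecreasing in $K$ and is at least $\sqrt{K/T}$, so the minimum exists. For $\rho(k)=1/\sqrt k$, substituting $K=(\eta T)^2$ turns the two terms into $1/(\eta T)$ and $\eta\sqrt T$. These are exactly the two terms in the lower bound of~\cite{AKL} for GD with step size $\eta$.

The lower bound applies whenever small sets of coordinates have large enough norm. Define
\begin{equation}\label{eq:norm}
\|w\|_\rho=\max\Big\{\|w\|_2,\ \max_{k\ge1}\ \max_{B\subseteq[d]:\,|B|\le d/k}\ \frac{k\rho(k)}{d}\sum_{i\in B}|w(i)|\Big\},
\end{equation}
and call a geometry \emph{$\rho$-rich} if $[-1,1]^d\subseteq\W$ and $\|\cdot\|\ge\|\cdot\|_\rho$. The next theorem is proved in Section~\ref{sec:lower}.

\begin{theorem}\label{thm:lower}
Let $\rho$ be a rate, and fix a $\rho$-rich geometry of dimension $d\ge d_0(n,T)$. For every full-batch algorithm with $T$ queries there is a problem on which
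\[
\E[F(w_S)]-\min_\W F\ \ge\ \frac1{150}\big(\fb(T)+\rho(n)\big).
\]
\end{theorem}

No geometry with rate $\rho$ is harder than this, as we prove in Section~\ref{sec:upper}.

\begin{theorem}\label{thm:upper}
There is a universal constant $C$ such that for every geometry with rate $\rho$ and all $n,T\ge1$, some deterministic full-batch algorithm with $T$ subgradient queries satisfies, on every problem,
\[
\E[F(w_S)]-\min_\W F\ \le\ C\big(\fb(T)+\rho(n)\big).
\]
\end{theorem}

The two bounds meet for every rate, by the following lemma (Appendix~\ref{app:geom}).

\begin{lemma}\label{lem:geom}
For every rate $\rho$ and every $d$, the cube $[-1,1]^d$ with the norm $\|\cdot\|_\rho$ is $\rho$-rich and has rate $\rho$. For $p\ge2$, the same holds for the $\ell_p$ geometry with $\rho(k)=k^{-1/p}$.
\end{lemma}

Rates that are not powers give superpolynomial separations (Appendix~\ref{app:cor}).

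\begin{corollary}\label{cor:exp}
Consider the cube with the norm $\|\cdot\|_\rho$.
\begin{enumerate}
\item Let $\rho(k)=1/(1+\frac12\ln k)$. A stochastic method attains expected excess risk $\eps$ in $\exp(O(1/\eps))$ steps in every dimension. A full-batch algorithm that does so with $n$ and $T$ independent of the dimension has $T\ge\exp(\exp(\Omega(1/\eps)))$ as $\eps\to0$.
\item Fix $\eps\in(0,1)$ and let $\rho(k)=\min\{1,\max\{(\eps k)^{-1/2},\eps\}\}$. A stochastic method attains expected excess risk $O(\eps)$ in $\lceil1/\eps^3\rceil$ steps in every dimension. For all $n,T$ and $d\ge d_0(n,T)$, every full-batch algorithm has worst-case expected excess risk at least $1/150$.
\end{enumerate}
\end{corollary}

\section{Construction and Proof Overview}\label{sec:overview}

We explain informally why, for every $K$, an excess risk of order $\eps=\min\{\rho(K),K\rho(KT)\}$ is unavoidable. The starting point is the linear function $\eps\ip{\sigma}{w}$ for a hidden sign vector $\sigma$, which is small at $w=-\sigma$.

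\paragraph{Every sample has a hole:}
To each possible sample $U$ we assign a random set of coordinates of density about $1/K$. Examples outside $U$ check that $w$ correlates with $-\sigma$ on this set, and charge $\eps$ if it does not. Examples in $U$ skip the check. By~\eqref{eq:norm}, the check is $O(1)$-Lipschitz when $\eps\le\rho(K)$. An algorithm trained on $S$ must therefore learn the signs in the hole of $S$, although none of its examples performs this check.

\paragraph{The hole is disclosed slowly:}
The empirical risk cannot simply ignore the hole. The checks of other samples estimate $\eps\ip{\sigma}{w}$, and if one of them ever became active, its gradient would expose signs in the hole. The part of the loss that the algorithm sees must therefore stay above this linear function, which puts weight about $\eps/K$ on the hole.

We split half of the hole into $T$ blocks and place this weight on the \emph{maximum} of the block correlations. Each query then exposes at most one new block, and the other half of the hole is never exposed. A block has density about $1/(KT)$, so the maximum is $O(1)$-Lipschitz when $\eps/K\le\rho(KT)$. In $\ell_p$, the two constraints allow $K=1/\eps^p$ and $T=K^p=1/\eps^{p^2}$.

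\paragraph{The loss recognizes the sample:}
The loss is fixed before $S$ is drawn, so it contains such pieces for every $U$. We must ensure that those with $U\neq S$ are never active. For this we add a Gaussian tag $b_z$ to the gradient of example $z$, and subtract the average tag $b_U$ from the pieces of $U$. In the empirical risk the tags cancel in the pieces of $S$, while those of $U$ retain $b_S-b_U$.

One more piece, with empirical gradient $A=a+b_S$, is the only place where the algorithm sees the tags. From its point of view, $b_S-b_U$ then acts as $\lambda A$ for a small $\lambda>0$. This puts every piece of $U$ strictly below a convex combination of two visible pieces, wherever the algorithm queries.

\subsection{The Construction}\label{sec:construction}

Fix integers $n,T,K\ge1$ and set
\[
\delta=\frac1{8K},\qquad \gamma=\frac1{100\sqrt K},\qquad \zeta=\frac{\gamma^2}{80n^2T},\qquad m=100n^2 .
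\]
Let $D$ be uniform on $\Z=[m]$, and let $\U$ be the family of $n$-element subsets of $\Z$. Blocks are indexed by $j\in\{0,1,\dots,T,\star\}$, with densities
\[
\mu_0=1-2\delta,\qquad \mu_1=\dots=\mu_T=\delta/T,\qquad \mu_\star=\delta .
\]
Draw the following objects, all independently:
\begin{itemize}
\item a uniform sign vector $\sigma\in\{\pm1\}^d$;
\item Gaussian vectors $a\sim N(0,I_d)$ and $b_z\sim N(0,\gamma^2I_d)$ for $z\in\Z$;
\item for each $U\in\U$, a partition $(B_{U,j})_j$ of $[d]$, in which each coordinate independently joins block $j$ with probability $\mu_j$.
\end{itemize}
The hole of $U$ is the complement of $B_{U,0}$. Define
\[
b_U=\frac1n\sum_{z\in U}b_z,\qquad
u_{U,j}(i)=\frac{\sigma(i)\,\mathbf 1[i\in B_{U,j}]}{\mu_j},\qquad
h_{U,j}=(1-3\delta)u_{U,0}+3\delta u_{U,j},
\]
where $h_{U,j}$ is used only for $0\le j\le T$. Note that $\sigma=\sum_j\mu_ju_{U,j}$ for every $U$. Up to scaling, the loss is
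\begin{equation}\label{eq:loss}
\tilde f(w;z)=\ip{b_z}{w}+\max\Big\{\ip{a}{w}+\tfrac18,\ \
\max_{\substack{U\in\U\\0\le j\le T}}\big(\ip{h_{U,j}-b_U}{w}-j\zeta\big),\ \
\max_{\substack{U\in\U\\ z\notin U}}\ip{u_{U,\star}-b_U}{w}\Big\}.
\end{equation}
It is a finite maximum of affine functions, and hence convex.

Now fix $S\in\U$ and write $A=a+b_S$. For $U\ne S$ define $\lambda_U$ and $e_U$ by
\begin{equation}\label{eq:regress}
b_S-b_U=\lambda_UA+e_U,\qquad \lambda_U=\frac{\gamma^2\,|S\setminus U|}{n^2+n\gamma^2}\in\Big[\frac{\gamma^2}{2n^2},\ \delta\Big].
\end{equation}
For $1\le t\le T+1$, call a point $w$ \emph{$t$-typical} if
\begin{itemize}
\item[(T1)] $|\ip{u_{S,j}}{w}|\le\zeta$ for $j=\star$ and for all $t\le j\le T$;
\item[(T2)] $|\ip{u_{U,j}-\sigma}{w}|\le\zeta$ for all $U\ne S$ and all $j$, including $j=\star$;
\item[(T3)] $|\ip{e_U}{w}|\le\zeta$ for all $U\ne S$.
\end{itemize}
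We will show that the $t$-th query of any algorithm is $t$-typical with high probability. The key lemma describes the empirical risk at such points.

\begin{lemma}\label{lem:key}
Let $1\le t\le T$ and
\[
G_t(w)=\max\Big\{\ip{A}{w}+\tfrac18,\ \max_{0\le j\le t}\big(\ip{h_{S,j}}{w}-j\zeta\big)\Big\}.
\]
Then $\frac1n\sum_{z\in S}\tilde f(\cdot\,;z)=G_t$ on a neighborhood of every $t$-typical point.
\end{lemma}

The function $G_t$ depends on $\sigma$ only through the blocks $B_{S,0},\dots,B_{S,t}$. In particular, it carries no information on the signs in $B_{S,\star}$. The lemma is proved in Appendix~\ref{app:key}.

\section{Discussion}\label{sec:discussion}

The quadratic gap of~\cite{AKL} is the case $p=2$ of a law in which the online rate enters twice. The term $\rho(K)$ determines how small a part of the solution can still affect the test loss. The term $K\rho(KT)$ determines how long it takes to optimize that part, given its small weight in the training loss.

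\paragraph{The role of regularization.}
Theorem~\ref{thm:lower} covers every regularizer, mirror map, step-size schedule and averaging rule. The algorithm of Theorem~\ref{thm:upper} shows that regularization does attain the optimal statistical term $\rho(n)$, provided that the regularized objective is minimized very accurately. The under-training observed in~\cite{AKL} for regularized GD is thus unavoidable in every rich geometry.

\paragraph{Which geometries are hard?}
Our law is tight for each $\ell_p$ with $p\geq 2$, and in the worst case over geometries with a given rate. It need not be tight for every individual geometry. For instance, under uniform convergence it is enough to minimize the empirical risk. It would be interesting to identify the full-batch rate of the unit ball of an arbitrary Banach space.

\paragraph{The dimension.}
We have not optimized $d_0$. Some growth with $T$ is necessary, because cutting-plane methods minimize the regularized empirical risk with a number of queries that is linear in $d$ up to logarithms. We leave open whether, at the optimal sample size, the $\ell_p$ bound already holds in dimension $\tilde O(1/\eps^{p^2})$.

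\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

We combine two bounds. The first is the main one, and its proof occupies the rest of this subsection.

\begin{theorem}\label{thm:core}
Let $n,T,K\ge1$ and $\eps_K=\min\{\rho(K),K\rho(KT)\}$. Fix a $\rho$-rich geometry with $d\ge C_0n^5(KT)^4\log(2nT)$. For every full-batch algorithm with $T$ queries there is a problem on which, with probability at least $0.9$, its excess risk is at least $\eps_K/60$.
\end{theorem}

The second is the standard statistical bound, proved in Appendix~\ref{app:stat}.

\begin{lemma}\label{lem:stat}
In a $\rho$-rich geometry with $d\ge4n$, every full-batch algorithm has expected excess risk at least $\rho(n)/10$ on some problem.
\end{lemma}

To deduce Theorem~\ref{thm:lower}, consider the integers $K$ with $K\rho(KT)\le\rho(K)$. They include $K=1$. All of them satisfy $K\le\sqrt T$, because $\rho(KT)\ge\rho(K)/\sqrt T$. Take the largest one. Then $d\ge d_0(n,T)$ suffices for Theorem~\ref{thm:core}, and evaluating~\eqref{eq:fb} at $K+1$ gives
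\[
\fb(T)\le(K+1)\rho((K+1)T)\le2K\rho(KT)=2\eps_K .
\]
Since excess risk is nonnegative, Theorem~\ref{thm:core} gives expected excess risk at least $\fb(T)/140$. The larger of this and $\rho(n)/10$ is at least $(\fb(T)+\rho(n))/150$.

\paragraph{Proof of Theorem~\ref{thm:core}.}
Use the random instance of Section~\ref{sec:construction} with $f=(\eps_K/9)\tilde f$. By richness, every $w\in\W$ has $\|w\|_2\le1$. Let $\mu=\delta/T$ be the smallest block density and put
\[
\beta=2\exp(-d\zeta^2\mu^2/2).
\]
We have $1/(\zeta\mu)=O(n^2K^2T^2)$ and $|\U|\le(100n^2)^n$. For large enough $C_0$, a union of $O(T^2|\U|)$ events, each of probability at most $\beta$, therefore has probability below $0.005$.

We first check that the instance is valid and has a good solution.

\begin{claim}\label{cl:valid}
With probability at least $0.99$ over the instance, for every $z$ the function $f(\cdot\,;z)$ is $1$-Lipschitz and $\tilde f(w^\circ;z)\le-0.23$, where $w^\circ=-\frac12(\sigma+\operatorname{sign}(a))\in[-1,1]^d$. On the same event, $\|a\|_2\le2$ and $\|b_z\|_2\le2\gamma$ for every $z$.
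\end{claim}

\begin{proof}
We require, for all $z$, $U$ and $j$, that
\[
\|a\|_2\le2,\qquad \|b_z\|_2\le2\gamma,\qquad \ip{a}{w^\circ}\le-\tfrac38,\qquad
|B_{U,j}|\le2\mu_jd,\qquad \ip{u_{U,j}}{w^\circ}\le-\tfrac38 .
\]
The variable $\ip{a}{w^\circ}$ has mean $-1/\sqrt{2\pi}<-0.39$ and variance at most $1/d$. By Chebyshev's inequality, the first three requirements fail with total probability $O(m/d)$, which is below $0.005$ for large $C_0$. The variable $\ip{u_{U,j}}{w^\circ}$ averages $d$ independent terms in $[-1/\mu_j,0]$ with mean $-1/2$. By Hoeffding's inequality, each instance of the last two requirements fails with probability at most $\beta$. So all requirements hold with probability at least $0.99$, and we assume that they do.

For $1\le j\le T$ we have $|B_{U,j}|\le d/(KT)$, and also $|B_{U,\star}|\le d/K$. Applying~\eqref{eq:norm} with $k=KT$ and with $k=K$ gives, for all $w$,
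\[
3\delta|\ip{u_{U,j}}{w}|\le\frac{3T\|w\|_\rho}{KT\rho(KT)}\le\frac{3\|w\|}{\eps_K},
\qquad
|\ip{u_{U,\star}}{w}|\le\frac{8K\|w\|_\rho}{K\rho(K)}\le\frac{8\|w\|}{\eps_K}.
\]
Moreover, $\|u_{U,0}\|_2\le4/3$, $\|b_z-b_U\|_2\le4\gamma\le1$ and $\|a+b_z\|_2\le3$. Since $\|w\|_2\le\|w\|$ and $\eps_K\le1$, every affine piece of $\tilde f(\cdot\,;z)$ is $(9/\eps_K)$-Lipschitz.

Finally, $h_{U,j}$ is a convex combination of $u_{U,0}$ and $u_{U,j}$, so
\[
\tilde f(w^\circ;z)\le\max\{-\tfrac14+2\gamma,\ -\tfrac38+4\gamma\}\le-0.23 .\qedhere
\]
\end{proof}

The examples are distinct with probability at least $1-n^2/(2m)=0.995$. Condition on such a sample, identify it with a set $S\in\U$, and fix the random seed of the algorithm. The instance is independent of both.

Define the \emph{idealized run} by answering the $t$-th query $w_t$ as if the empirical risk were $(\eps_K/9)G_t$, and let $w_{T+1}$ be its output. If the algorithm is undefined on some sequence of answers, we let it return $0$ there. For $1\le t\le T+1$, the point $w_t$ is then a function of
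\begin{equation}\label{eq:info}
A,\qquad\text{the partition }(B_{S,j})_j,\qquad\text{and the signs of $\sigma$ on }B_{S,0}\cup\dots\cup B_{S,t-1}.
\end{equation}

\begin{claim}\label{cl:typical}
With probability at least $0.99$, the point $w_t$ of the idealized run is $t$-typical for every $1\le t\le T+1$.
\end{claim}

\begin{proof}
There are $O(T^2|\U|)$ inequalities to verify, so it suffices to show that each fails with probability at most $\beta$. We use $\sum_iw_t(i)^2\le d$ throughout.

For (T1), condition on~\eqref{eq:info}. If $j\ge t$ or $j=\star$, the signs on $B_{S,j}$ are still independent and uniform. Thus $d\ip{u_{S,j}}{w_t}$ is a sum of independent centered terms, the $i$-th of absolute value at most $|w_t(i)|/\mu$. Hoeffding's inequality gives the bound.

For (T2), condition on everything except the partition of $U$. This fixes $w_t$ and $\sigma$, because $U\ne S$. Now $d\ip{u_{U,j}}{w_t}$ has mean $d\ip{\sigma}{w_t}$ and is a sum of independent terms, the $i$-th lying in an interval of length at most $|w_t(i)|/\mu$. Hoeffding's inequality applies again.

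For (T3), each coordinate of $A$ has variance $1+\gamma^2/n$. Its covariance with the same coordinate of $b_S-b_U$ is $\gamma^2|S\setminus U|/n^2$. By~\eqref{eq:regress}, the jointly Gaussian vectors $e_U$ and $A$ are uncorrelated, and hence independent. The pair $(e_U,A)$ is independent of $\sigma$ and of the partitions, so $e_U$ is independent of $w_t$. Its coordinates are independent, with variance at most that of a coordinate of $b_S-b_U$, which is at most $2\gamma^2\le1$. Given $w_t$, the variable $\ip{e_U}{w_t}$ is therefore a centered Gaussian of variance at most $1/d$. It exceeds $\zeta$ in absolute value with probability at most $2e^{-d\zeta^2/2}\le\beta$.
\end{proof}

Suppose that the events of both claims hold. By Lemma~\ref{lem:key} and locality, the true answer at $w_t$ equals the idealized one for each $t\le T$. By induction the true and idealized runs coincide, so $w_S=w_{T+1}$.

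For $z\notin S$, the last maximum in~\eqref{eq:loss} includes $U=S$. Hence (T1) gives
\[
\tilde f(w_S;z)\ge\ip{u_{S,\star}}{w_S}+\ip{b_z-b_S}{w_S}\ge-\zeta-4\gamma .
\]
For $z\in S$ we have $\tilde f(w_S;z)\ge\ip{a+b_z}{w_S}\ge-3$. Consequently,
\[
\E_{z\sim D}[\tilde f(w_S;z)]\ge-\zeta-4\gamma-\frac{3n}{m}\ge-0.08 .
\]
Since $w^\circ\in\W$, the excess risk is at least $(\eps_K/9)(0.23-0.08)=\eps_K/60$.

We have shown that, with probability at least $0.9$ over the instance, the sample and the seed, the loss is $1$-Lipschitz and the excess risk is at least $\eps_K/60$. Some fixed instance has conditional probability at least $0.9$, and this instance is the required problem. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

We prove a bound for each choice of $K$.

\begin{theorem}\label{thm:upcore}
Fix a geometry with rate $\rho$, and let $T\ge1024$ and $1\le K\le\min\{T,n/2\}$. Some deterministic full-batch algorithm with $T$ subgradient queries has expected excess risk at most $14\rho(K)+4112K\rho(KT)$.
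\end{theorem}

This implies Theorem~\ref{thm:upper}. If $T<1024$ or $n=1$, output $0$. Its excess risk is at most $1$, while $\fb(T)\ge T^{-1/2}$ and $\rho(1)=1$. Otherwise, let $K^*$ attain the minimum in~\eqref{eq:fb}. Since $\sqrt{K^*/T}\le\fb(T)\le1$, we have $K^*\le T$. The choice $K=\min\{K^*,\lfloor n/2\rfloor\}$ gives $K\rho(KT)\le\fb(T)$ and $\rho(K)\le\max\{\fb(T),\sqrt3\rho(n)\}$, as needed.

The algorithm uses the following regularizers, which we construct at the end of this subsection.

\begin{lemma}\label{lem:reg}
For every integer $L\ge1$ there is a lower semicontinuous convex function $\Psi_L:\W\to[0,2L\rho(L)]$ with the following property. If $\eta>0$, the function $J-\eta\Psi_L$ is convex, and $w$ minimizes $J$ over $\W$, then
\[
J(v)-J(w)\ge\eta\big(\|v-w\|-4\rho(L)\big)\qquad\text{for all }v\in\W .
\]
\end{lemma}

\paragraph{Proof of Theorem~\ref{thm:upcore}.}
Let $Q$ be the least integer with $16^Q\ge KT$, and put $\alpha_s=(16/T)2^{Q-s}$ for $1\le s\le Q$. Since $2^{Q-1}\le(KT)^{1/4}\le\sqrt T$, every $\alpha_s$ is at most $1/2$. Define
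\[
r=\frac1K\Psi_K+\sum_{s=1}^Q4\alpha_s\Psi_{16^s},\qquad P_S=F_S+r .
\]
The first term of $r$ provides stability, and the others serve the optimization. Monotonicity of $\sqrt k\rho(k)$ gives $16^s\rho(16^s)\le4^{s-Q}16^Q\rho(16^Q)\le4^{s-Q}\cdot16KT\rho(KT)$. Summing over $s$,
\begin{equation}\label{eq:range}
0\le r\le2\rho(K)+4096K\rho(KT).
\end{equation}

We minimize $P_S$ by a form of dual averaging~\cite{Nesterov,Bach}. The algorithm maintains an affine function $M\le F_S$, a minimizer $w$ of $M+r$ over $\W$, and an average $\bar w$. Initially $M$ is the linearization of $F_S$ at $0$, and $\bar w=w$. For $s=1,\dots,Q$, it performs $\lceil3/\alpha_s\rceil$ steps with $\alpha=\alpha_s$. A step queries a subgradient $g$ at $w$, forms $\Lambda(v)=F_S(w)+\ip{g}{v-w}$, and sets
\[
M'=(1-\alpha)M+\alpha\Lambda,\qquad w'\in\arg\min_\W(M'+r),\qquad \bar w'=(1-\alpha)\bar w+\alpha w' .
\]
The output $w_S$ is the final $\bar w$. Only the slope of $M$ is needed to run the algorithm. The number of queries is at most $1+\sum_s4/\alpha_s\le1+T/2\le T$.

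\begin{claim}\label{cl:opt}
The output satisfies $P_S(w_S)-\min_\W P_S\le16\rho(KT)$.
\end{claim}

\begin{proof}
Let $\ell=\min_\W(M+r)\le\min_\W P_S$ and $\Gamma=P_S(\bar w)-\ell$. Initially $\Gamma=F_S(w)-M(w)\le2$.

Consider a step of stage $s$. Lipschitzness gives $\Lambda(w')\ge F_S(w')-2\|w'-w\|$. Apply Lemma~\ref{lem:reg} to $J=M+r$, with $L=16^s$ and $\eta=2\alpha/(1-\alpha)\le4\alpha$. This yields
\begin{align*}
\ell'&=(1-\alpha)(M+r)(w')+\alpha(\Lambda+r)(w')\\
&\ge(1-\alpha)\ell+2\alpha\big(\|w'-w\|-4\rho(16^s)\big)+\alpha\big(P_S(w')-2\|w'-w\|\big)\\
&=(1-\alpha)\ell+\alpha P_S(w')-8\alpha\rho(16^s).
\end{align*}
By convexity of $P_S$, we get $\Gamma'\le(1-\alpha)\Gamma+8\alpha\rho(16^s)$. Since $e^{-3}\le1/8$, the gap $\Gamma_s$ at the end of stage $s$ satisfies $\Gamma_s\le\Gamma_{s-1}/8+8\rho(16^s)$. Using $\rho(16^{s-1})\le4\rho(16^s)$, induction gives $\Gamma_s\le16\rho(16^s)$. Take $s=Q$.
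\end{proof}

Let $\hat w_S$ be a minimizer of $P_S$, chosen by a fixed rule. Lemma~\ref{lem:reg} with $L=K$ and $\eta=1/K$, together with Claim~\ref{cl:opt}, gives
\begin{equation}\label{eq:dist}
\|w_S-\hat w_S\|\le4\rho(K)+16K\rho(KT).
\end{equation}
Next let $S$ and $S'$ differ in one example, and write $\Delta=\|\hat w_S-\hat w_{S'}\|$. Apply the same lemma to $P_S$ and to $P_{S'}$, and add:
\[
\frac2K\big(\Delta-4\rho(K)\big)\le(F_S-F_{S'})(\hat w_{S'})-(F_S-F_{S'})(\hat w_S)\le\frac{2\Delta}n .
\]
As $K\le n/2$, this gives $\Delta\le8\rho(K)$. Replacing one example thus changes every loss of $\hat w_S$ by at most $8\rho(K)$. By exchangeability, as in~\cite{BE}, $\E[F(\hat w_S)-F_S(\hat w_S)]\le8\rho(K)$. Comparing $\hat w_S$ with a minimizer of $F$ also gives $\E[F_S(\hat w_S)]\le\min_\W F+\sup_\W r$. Adding these two bounds and using~\eqref{eq:range} and~\eqref{eq:dist} proves the theorem. \qed

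\paragraph{Proof of Lemma~\ref{lem:reg}.}
For $\theta\in\R^d$ define
\[
V_0(\theta)=\max_{w\in\W}\ip{\theta}{w},\qquad
V_{k+1}(\theta)=\sup_{\|g\|_*\le1}\frac{V_k(\theta+g)+V_k(\theta-g)}2 .
\]
Taking $g=0$ shows that $V_{k+1}\ge V_k$. Unrolling the recursion, $V_L(\theta)$ is the supremum of $\E[V_0(\theta+\sum_{t\le L}\xi_tg_t)]$ over the sequences in the definition of $R_L$. Subadditivity of $V_0$ then gives $V_L\le V_0+2L\rho(L)$.

Let $\Phi=\frac1L\sum_{k=0}^{L-1}V_k$. Then $V_0\le\Phi\le V_0+2L\rho(L)$, and whenever $\|g\|_*\le1$,
\[
\frac{\Phi(\theta+g)+\Phi(\theta-g)}2\le\Phi(\theta)+\frac{V_L(\theta)-V_0(\theta)}L\le\Phi(\theta)+2\rho(L).
\]
The conjugate $\Phi^*(w)=\sup_\theta\{\ip{\theta}{w}-\Phi(\theta)\}$ is convex and lower semicontinuous. On $\W$ it takes values in $[-2L\rho(L),0]$. Set $\Psi_L=\Phi^*+2L\rho(L)$.

Let $v,w\in\W$ have midpoint $c$. For all $\theta$ and all $\|g\|_*\le1$,
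\begin{align*}
\Phi^*(v)+\Phi^*(w)&\ge\ip{\theta+g}{v}+\ip{\theta-g}{w}-\Phi(\theta+g)-\Phi(\theta-g)\\
&\ge2\big(\ip{\theta}{c}-\Phi(\theta)\big)+\ip{g}{v-w}-4\rho(L).
\end{align*}
Taking suprema gives $\Psi_L(v)+\Psi_L(w)-2\Psi_L(c)\ge\|v-w\|-4\rho(L)$. Hence $J(v)+J(w)-2J(c)\ge\eta(\|v-w\|-4\rho(L))$. If $w$ minimizes $J$, then $J(c)\ge J(w)$ and the lemma follows. \qed

\appendix

\section{Additional Proofs}

\subsection{Proof of Lemma~\ref{lem:geom}}\label{app:geom}

Since $\rho\le1$, the cube lies in the unit ball of $\|\cdot\|_\rho$, and it is $\rho$-rich by definition. By~\eqref{eq:norm}, the dual unit ball is the convex hull of two kinds of vectors: those with $\|g\|_2\le1$, and those that, for some $k$, have at most $d/k$ nonzero entries, each of magnitude at most $k\rho(k)$.

Fix $L$. Vectors of the first kind, and vectors of the second kind with $k\le L$, satisfy $\|g\|_2\le\sqrt L\rho(L)$. Vectors of the second kind with $k>L$ satisfy $\|g\|_1\le\rho(L)$. Every $g$ in the dual ball can therefore be written as $g'+g''$, with $\|g'\|_2\le\sqrt L\rho(L)$ and $\|g''\|_1\le\rho(L)$. Orthogonality of martingale differences now gives
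\[
\E\Big\|\sum_{t=1}^L\xi_tg_t\Big\|_1\le\E\Big\|\sum_{t=1}^L\xi_tg'_t\Big\|_2+L\rho(L)\le2L\rho(L).
\]
The maximum of $\ip{\theta}{w}$ over the cube is $\|\theta\|_1$, so $R_L\le2\rho(L)$.

The unit ball of $\|\cdot\|_p$ contains the cube, and $\|w\|_2\le\|w\|_p$. If $|B|\le d/k$, H\"older's inequality gives $\frac1d\sum_{i\in B}|w(i)|\le k^{-1+1/p}\|w\|_p$. The $\ell_p$ geometry is thus $\rho$-rich for $\rho(k)=k^{-1/p}$.

For its rate, let $q=p/(p-1)\in(1,2]$. For real $x,y$,
\[
\tfrac12\big(|x+y|^q+|x-y|^q\big)\le(x^2+y^2)^{q/2}\le|x|^q+|y|^q .
\]
Applying this coordinatewise, induction gives $\E\|\sum_{t\le k}\xi_tg_t\|_q^q\le k$. Hence $R_k\le k^{1/q-1}=k^{-1/p}$. \qed

\subsection{Proofs of Theorem~\ref{thm:lp} and Corollary~\ref{cor:exp}}\label{app:cor}

By Theorems~\ref{thm:lower} and~\ref{thm:upper}, Lemma~\ref{lem:geom} and~\eqref{eq:stoch}, it remains to evaluate $\fb$. Each of the three sequences below is a rate by direct inspection.

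Let $\rho(k)=k^{-1/p}$. The two terms in~\eqref{eq:fb} are $K^{-1/p}$ and $K^{1-1/p}T^{-1/p}$. Their geometric mean with weights $1-1/p$ and $1/p$ equals $T^{-1/p^2}$, so $\fb(T)\ge T^{-1/p^2}$. The choice $K=\lceil T^{1/p}\rceil$ gives $\fb(T)\le2T^{-1/p^2}$.

Let $\rho(k)=1/(1+\frac12\ln k)$ and $T\ge3$. If $K\le\ln T$, then $\rho(K)\ge1/(1+\frac12\ln\ln T)$. If $K>\ln T$, then $K\rho(KT)\ge K/(1+K)\ge1/2$. So for small $\eps$, the inequality $\fb(T)\le150\eps$ forces $\ln\ln T=\Omega(1/\eps)$.

Let $\rho(k)=\min\{1,\max\{(\eps k)^{-1/2},\eps\}\}$. Then $\rho(k)=\eps$ for $k\ge1/\eps^3$. If $K\le1/\eps$, then $\rho(K)=1$, and otherwise $K\rho(KT)\ge K\eps>1$. Hence $\fb(T)=1$ for every $T$. \qed

\subsection{Proof of Lemma~\ref{lem:stat}}\label{app:stat}

Partition $[d]$ into sets $B_1,\dots,B_{4n}$, each of size at most $d/(2n)$. Let $\sigma\in\{\pm1\}^d$ be constant on each set, with independent uniform signs across sets. Let $D$ be uniform on $[4n]$ and
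\[
f(w;z)=\frac{2n\rho(2n)}{d}\sum_{i\in B_z}\sigma(i)w(i).
\]
This loss is $1$-Lipschitz by~\eqref{eq:norm}. We have $F(w)=\frac12\rho(2n)\ip{\sigma}{w}$ and $F(-\sigma)=-\frac12\rho(2n)$.

The sampled sets cover at most half of the coordinates. Given the sample, the output is independent of the remaining signs. By the Cauchy--Schwarz inequality, $\E\ip{\sigma}{w_S}\ge-1/\sqrt2$. For some $\sigma$, the expected excess risk is therefore at least $\frac12(1-1/\sqrt2)\rho(2n)$. This is at least $\rho(n)/10$, because $\rho(2n)\ge\rho(n)/\sqrt2$. \qed

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}

For $z\in S$, the function $\tilde f(\cdot\,;z)-\ip{b_z-b_S}{\cdot}$ is the maximum of the affine pieces of $G_t$ and the following additional pieces:
\begin{itemize}
\item[(i)] $\ip{h_{S,j}}{\cdot}-j\zeta$, for $t<j\le T$;
\item[(ii)] $\ip{h_{U,j}+b_S-b_U}{\cdot}-j\zeta$, for $U\ne S$ and $0\le j\le T$;
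\item[(iii)] $\ip{u_{U,\star}+b_S-b_U}{\cdot}$, for $U\not\ni z$. Here too $U\ne S$, because $z\in S$.
\end{itemize}
Let $w$ be $t$-typical and write $G=G_t(w)$. We show that each additional piece is strictly below $G$ at $w$. As there are finitely many pieces, it follows that $\tilde f(\cdot\,;z)=\ip{b_z-b_S}{\cdot}+G_t$ near $w$. Averaging over $z\in S$ then gives the lemma.

Write $x_j=\ip{u_{S,j}}{w}$. For $t<j\le T$, condition (T1) gives
\[
\big(\ip{h_{S,j}}{w}-j\zeta\big)-\big(\ip{h_{S,t}}{w}-t\zeta\big)\le3\delta(x_j-x_t)-\zeta\le(6\delta-1)\zeta<0 .
\]
This handles the pieces of type (i).

Next put
\[
y=\max_{0\le j\le T}x_j,\qquad H=\max_{0\le j\le T}\ip{h_{S,j}}{w}=(1-3\delta)x_0+3\delta y .
\]
By the previous step, $H\le G+T\zeta$. We also have $y\ge H$, and $y\ge x_T\ge-\zeta$ by (T1). Expanding $\sigma=\sum_j\mu_ju_{S,j}$ and using $x_\star\le\zeta$,
\[
\ip{\sigma}{w}=(1-2\delta)x_0+\frac\delta T\sum_{j=1}^Tx_j+\delta x_\star
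\le(1-3\delta)x_0+2\delta y+\delta\zeta=H-\delta y+\delta\zeta .
\]
Fix $U\ne S$ and let $\lambda=\lambda_U\in(0,\delta]$. Then $\delta y=\lambda y+(\delta-\lambda)y\ge\lambda H-\delta\zeta$, and so
\begin{equation}\label{eq:dom}
\ip{\sigma}{w}\le(1-\lambda)H+\zeta .
\end{equation}

Recall that $h_{U,j}$ is a convex combination of $u_{U,0}$ and $u_{U,j}$. By (T2), (T3) and~\eqref{eq:regress}, every piece of type (ii) or (iii) indexed by $U$ has value at most $\ip{\sigma}{w}+\lambda\ip{A}{w}+2\zeta$ at $w$. By~\eqref{eq:dom} and $\ip{A}{w}\le G-\frac18$, this is at most
\[
(1-\lambda)(G+T\zeta)+\lambda\big(G-\tfrac18\big)+3\zeta\ \le\ G+(T+3)\zeta-\frac\lambda8\ <\ G .
\]
The last inequality holds because $\lambda/8\ge\gamma^2/(16n^2)=5T\zeta$. \qed

\end{document}
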